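# On the central limit theorem and the blockwise bootstrap for slowly mixing sequences: the exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strictly stationary sequences with $\operatorname{var}S_n=O(n)$ whose strong mixing and absolute regularity coefficients satisfy $\sum n^{-1}\min(\alpha_n,\beta_n/\sqrt{\log n})<\infty$. We prove that the centered sums, divided by $\sqrt n$, converge to a normal law, whose variance may be smaller than $\liminf \operatorname{var}S_n/n$ and may vanish. When it does not vanish, symmetric circular block bootstrap intervals for the mean have asymptotically at least their nominal coverage, for all deterministic block lengths $l\to\infty$, $l=o(n)$. For every pair of nonincreasing rates, not smaller than $1/n$, for which the series diverges, both conclusions fail for some uncorrelated sequence and some block lengths. In particular, the critical power of the logarithm under absolute regularity is $(\log n)^{-1/2}$.

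*AMS subject classifications.* Primary 60F05, 62G09; secondary 60G10.

*Key words and phrases.* Absolute regularity, blockwise bootstrap, central limit theorem, strong mixing.

## 0. Introduction

For independent observations, Giné and Zinn (1989) showed that a central limit theorem (CLT) for the bootstrapped mean forces a CLT for the mean. Peligrad (1998) found that the block bootstrap of Künsch (1989) and Liu and Singh (1992) behaves differently. Her Proposition 2.1 concerns bounded stationary sequences such that

$$\operatorname{var}S_n/n\to\sigma^2>0\qquad\text{and}\qquad\sum_n\alpha_n/n<\infty. \tag{0.1}$$

For suitable block lengths, the normalized bootstrapped mean converges in law to $N(0,\sigma^2)$ almost surely. Yet (0.1) admits an example of Bradley (1989) in which $S_n/\sqrt n$ has no nondegenerate normal limit. Peligrad suggested that the bootstrap still supplies confidence intervals in such cases. Their coverage depends on the true law of the mean, which her paper does not determine. We ask what that law can be, whether the intervals cover, and how much mixing is needed.

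The classical CLTs under strong mixing do not answer these questions. Even for bounded variables they require at least $\alpha_n=o(1/n)$; see Ibragimov and Linnik (1971), Doukhan, Massart and Rio (1994), Merlevède and Peligrad (2000) and the account in Bradley (2025). For slower rates there are criteria in terms of uniform integrability or the tails of the sums [Denker (1986), Dehling, Denker and Philipp (1986)]. Logarithmic rates have been combined with a bound on a moment of $S_n$ of order greater than two [see Merlevède, Peligrad and Utev (2006)], but this excludes the examples of Bradley and of Herrndorf (1983). Radulović's (1996) theorem on bootstrap consistency assumes the CLT.

Closest to our conclusion are theorems for Markov chains, where boundedness of the normalized sums yields a CLT. These are due to Chen (1999) for Harris chains and to Peligrad (2020) for absolutely regular chains. They rely on the Markov property.

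For general stationary sequences with $\operatorname{var}S_n=O(n)$, we show that the matter is decided by one series,

$$\sum_{n\ge2}\frac1n\min\Big(\alpha_n,\frac{\beta_n}{\sqrt{\log n}}\Big).$$

If it converges, the normalized mean has a normal limit (Theorem 2.1). If that limit is nondegenerate, the bootstrap can overestimate its spread but cannot asymptotically underestimate it (Theorem 2.2). For monotone rates of at least $1/n$ that make the series diverge, nonnormal limit points and undercoverage both occur (Theorem 2.3). The main part of the result is the absolutely regular case. There the rate $(\log n)^{-1/2}(\log\log n)^{-1-\epsilon}$ suffices for $\epsilon>0$ and fails for $\epsilon=0$. This is much slower than the rate in (0.1), or in the condition $\sum\rho(2^n)<\infty$ of Ibragimov's (1975) theorem for $\rho$-mixing sequences.

The proof shows that a truncated variance of $2^{-j/2}S_{2^j}$ is almost increasing in $j$. Using a monotone quantity along dyadic scales is a familiar idea; see Carlen and Soffer (1991) for entropy. Here the errors cannot be estimated one scale at a time, because $\sum\beta_{2^j}$ may diverge. We treat $J$ scales together. The products of past and future block sums, added from coarse to fine scales, form approximately a martingale when past and future are made independent. Stopping this martingale at height of order $\sqrt J$ bounds the total loss of variance by a multiple of $\sqrt J\beta$, up to a small remainder.

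## 1. Notations

Let $\{X_n\}_{n\in Z}$ be strictly stationary, $S_n=X_1+\dots+X_n$ and $\bar X_n=S_n/n$. We write $T$ for the shift and $\mathcal N$ for a standard normal variable.

**Definition 1.1.** For $\sigma$-algebras $\mathcal A,\mathcal B$, let
$$\alpha(\mathcal A,\mathcal B)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal A,\ B\in\mathcal B\}.$$
Let $\beta(\mathcal A,\mathcal B)$ be the total variation distance (the supremum over events) between the joint law on $\mathcal A\otimes\mathcal B$ and the product of its marginals. Taking $\mathcal A=\sigma(X_i;i\le0)$ and $\mathcal B=\sigma(X_i;i\ge n)$ defines $\alpha_n\le\beta_n$. For $n\geq2$ put
$$\gamma_n=\min(\alpha_n,\beta_n/\sqrt{\log n}).$$

We use the circular bootstrap of Politis and Romano (1992). Block lengths $l=l_n$ are *admissible* if they are deterministic, $l\to\infty$ and $l/n\to0$. Put $k=\lfloor n/l\rfloor$. Extend $X_1,\dots,X_n$ periodically and let $S_{li}$ be the sum of $l$ consecutive terms starting at $i$. With $I_1,\dots,I_k$ uniform on $\{1,\dots,n\}$, independent of each other and of the sample, set
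$$Z_n^*=(kl)^{-1/2}\sum_{h=1}^k(S_{lI_h}-l\bar X_n).$$
Let $P^*$ denote probability given the sample. The symmetric bootstrap interval of nominal level $\omega\in(0,1)$ is
$$\mathcal I_n(\omega)=[\bar X_n-c_n^*/\sqrt n,\ \bar X_n+c_n^*/\sqrt n],\qquad c_n^*=\inf\{z:P^*(|Z_n^*|\le z)\ge\omega\}.$$

We need three known facts.

**(F1)** For bounded real variables, $|\operatorname{cov}(U,V)|\le4\alpha(\sigma(U),\sigma(V))\|U\|_\infty\|V\|_\infty$. Consequently, if $U_1,\dots,U_K$ are complex, bounded by $1$, and depend on successive time intervals at distance at least $g$, then $|E\prod U_h-\prod EU_h|\le16K\alpha_g$ [Ibragimov and Linnik (1971), Chapter 17].

**(F2)** For bounded Hilbert space valued variables,
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha(\sigma(U),\sigma(V))\|U\|_\infty\|V\|_\infty$$
with an absolute constant $C$ [Dehling and Philipp (1982)].

**(F3)** If the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$, $i\geq1$, are independent, then $\alpha(\bigvee\mathcal A_i,\bigvee\mathcal B_i)\le\sum\alpha(\mathcal A_i,\mathcal B_i)$, and likewise for $\beta$ [Bradley (2005), Section 5].

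The theorems are stated in Section 2. Section 3 prepares the comparison between scales, Section 4 proves the positive results, and Section 5 constructs the counterexamples.

## 2. Results

Our first theorem does not require finite variance.

**Theorem 2.1.** *Let $\{X_n\}$ be strictly stationary. Assume*
$$\sum_{n\ge2}\frac1n\min\Big(\alpha_n,\frac{\beta_n}{\sqrt{\log n}}\Big)<\infty \tag{2.1}$$
*and, for some $p>0$,*
$$\sup_nE|S_n/\sqrt n|^p<\infty. \tag{2.2}$$
*Then there is $\tau\in[0,\infty)$ such that $S_n/\sqrt n\to_{\mathcal D}\tau\mathcal N$.*

Each of the conditions $\sum\alpha_n/n<\infty$ and $\sum\beta_n/(n\sqrt{\log n})<\infty$ implies (2.1). If $EX_0=\mu$ and $\operatorname{var}S_n=O(n)$, then $X_n-\mu$ satisfies (2.2), and Fatou's lemma gives $\tau^2\le\liminf\operatorname{var}S_n/n$. We use this $\tau$ in the next theorem.

**Theorem 2.2.** *Let $\{X_n\}$ be strictly stationary with $EX_0=\mu$ and $\operatorname{var}S_n=O(n)$. Assume (2.1), and let $l_n$ be admissible.*

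*(i) If $\tau>0$, then for every $z>0$,*
$$P^*(|Z_n^*|\le z)\le P(\tau|\mathcal N|\le z)+o_P(1), \tag{2.3}$$
*and for every $\omega\in(0,1)$,*
$$\liminf_nP(\mu\in\mathcal I_n(\omega))\ge\omega. \tag{2.4}$$

*(ii) If $k\alpha_{g_n}\to0$ for some positive integers $g_n=o(l_n)$, then the conditional law of $Z_n^*$ converges weakly to $N(0,\tau^2)$ in probability. This holds in particular when $n/l_n=O(\sqrt{\log n})$.*

To state the converse, let $\Pi_\lambda$ be $\lambda^{-1/2}$ times the sum of a Poisson$(\lambda)$ number of independent standard normal variables. Take it independent of $\mathcal N$.

**Theorem 2.3.** *Let $a_n,b_n\in[1/n,1]$ be nonincreasing, with*
$$\sum_{n\ge2}\frac1n\min\Big(a_n,\frac{b_n}{\sqrt{\log n}}\Big)=\infty. \tag{2.5}$$
*There is a strictly stationary sequence of uncorrelated variables with mean $0$ and variance $1$, satisfying $\alpha_n\le a_n$ and $\beta_n\le b_n$ for all $n$, with the following properties.*

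*(i) For some $c\in(0,1]$ and every $\lambda>0$, a subsequence of $S_n/\sqrt n$ converges in law to $\sqrt{1-c^2}\,\mathcal N+c\Pi_\lambda$.*

*(ii) For some admissible block lengths, the conditional law of $Z_n^*$ converges weakly to $N(0,1)$ in probability, while $\liminf_nP(0\in\mathcal I_n(0.95))\le0.93$.*

The laws in (i) have fourth cumulant $3c^4/\lambda$, so they are distinct and not normal. The three theorems together give the following characterization.

**Corollary 2.1.** *Let $a_n,b_n\in[1/n,1]$ be nonincreasing. Consider all centered strictly stationary sequences with $\operatorname{var}S_n=O(n)$, $\alpha_n\le a_n$ and $\beta_n\le b_n$. The following are equivalent.*

*(a) The series in (2.5) converges.*

*(b) For every such sequence, $S_n/\sqrt n$ converges in law.*

*(c) For every such sequence for which $S_n/\sqrt n$ does not tend to $0$ in probability, (2.4) holds at all levels and for all admissible block lengths.*

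**Remark 2.1.** Under (0.1), whenever the bootstrap law converges to $N(0,\sigma^2)$, the coverage converges to $P(\tau|\mathcal N|\le\sigma z_\omega)\ge\omega$, where $P(|\mathcal N|\le z_\omega)=\omega$. This includes the case $\tau=0$. So the intervals proposed by Peligrad are valid, although possibly conservative. In Bradley's example $\tau=0$ and the coverage tends to $1$. Adding an independent bounded centered i.i.d. sequence produces every ratio $\tau/\sigma\in(0,1)$, so (2.4) can be strict.

**Remark 2.2.** Let $B_n(t)$ be the empirical process, and suppose that its covariances converge to those of a Gaussian process $B$, as in Peligrad's Theorem 2.2. Under (2.1), Theorem 2.1 and the Cramér–Wold device show that the finite-dimensional distributions of $B_n$ converge to those of a centered Gaussian process $B_0$. By Fatou's lemma, $\operatorname{cov}B-\operatorname{cov}B_0$ is nonnegative definite. We make no claim about tightness of $B_n$.

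**Remark 2.3.** The variables constructed for Theorem 2.3 are unbounded. We have not proved that (2.1) is sharp within the class of bounded sequences.

## 3. Preliminary results

In this section we assume (2.1) and (2.2), with $p\le1$ without loss of generality. Call a sequence *symmetrized* if it is the difference of two independent copies of a stationary sequence. By (F3), symmetrization preserves both assumptions. Put $\chi_n(t)=E\exp(itS_n/\sqrt n)$.

**Lemma 3.1.** *We have $\gamma_n\log n\to0$ and $\alpha_n\sqrt{\log n}\to0$. For every $t_0>0$,*
$$\max_{1\le K\le\sqrt{\log n}}\ \sup_{|t|\le t_0}|\chi_{Kn}(t)-\chi_n(t/\sqrt K)^K|\to0. \tag{3.1}$$
*If the sequence is symmetrized, then for all $R>0$ and $n\ge2$,*
$$E\min(S_n^2/n,R^2)\le C(1+R^2/\sqrt{\log n}). \tag{3.2}$$

**Proof.** Since $\gamma_n$ is nonincreasing,
$$\gamma_n\log n\le C\sum_{\sqrt n<i\le n}\gamma_i/i\to0.$$
Also $\alpha_n\le\gamma_n\sqrt{\log n}$ for $n\ge3$, which gives the second limit.

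Split $S_{Kn}$ into $K$ blocks and delete the last $\lfloor\sqrt n\rfloor$ terms of each. By (2.2), this changes each term in (3.1) by $O(Kn^{-p/4})$. Now (F1) gives (3.1).

In the symmetrized case $0\le\chi_n\le1$. By tightness there is $t_0>0$ with $\chi_n(t)\ge3/4$ for all $n$ and $|t|\le t_0$. Take $K=\lfloor\sqrt{\log n}\rfloor$. For large $n$, (3.1) gives $\chi_n(t/\sqrt K)^K\ge1/2$, hence $K(1-\chi_n(t/\sqrt K))\le\log2$. Integrating over $[0,t_0]$ yields $E\min(S_n^2/n,K)\le C$. This implies (3.2). □

For the rest of this section the sequence is symmetrized. Let $J$ be a large integer and put
$$M=cJ^{1/20},\qquad D=\lceil\log^2J\rceil,\qquad g=\lfloor2^{J/2}\rfloor,$$
$$\alpha=\alpha_g+J^{-2},\qquad\beta=\beta_g+J^{-2},\qquad\varepsilon_J=\min(J\alpha,\sqrt J\beta).$$
Here $c>0$ is fixed, and only finitely many values of $c$ will be used. Constants may depend on $c$ and on the law of the sequence, but not on $J$. Since $\varepsilon_J\le J\gamma_g+J^{-1}\to0$, we may assume $\varepsilon_J\le1$. Then $\alpha\le J^{-1/2}$. A quantity is *negligible* if it is $O(J^{-r})$ for every $r$, uniformly in the indices and events involved.

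Let $\theta(x)=\max(-M,\min(x,M))$ and $q=\theta^2$. For $J\le j\le2J$ define
$$x_j=2^{-j/2}\sum_{-2^j<i\le0}X_i,\qquad y_j=2^{-j/2}\sum_{0<i\le2^j}X_i,\qquad v_j=Eq(y_j).$$
The variables $x_j$ and $y_j$ have the same law. By (3.2),
$$v_j\le C,\qquad P(|y_j|>M/5)\le CM^{-2}. \tag{3.3}$$

We also need $\theta(y_j)$ centered by a local average. With $N=J^2$, put
$$\xi_{j,s}=\theta(y_j\circ T^{s2^j}),\qquad c_s=\frac{2(N-s)}{N(N-1)},\qquad\eta_j=\xi_{j,0}-\sum_{s=1}^{N-1}c_s\xi_{j,s-1}.$$
Thus $\xi_{j,-1}=\theta(x_j)$, $\xi_{j,0}=\theta(y_j)$ and $\sum c_s=1$. The variable $\eta_j$ depends only on $X_1,\dots,X_{N2^j}$, and $|\eta_j|\le2M$, $E\eta_j^2\le C$.

For $J\le j<2J$, obtain
$$\zeta_j=(\hat x_j,\hat y_j,\hat\eta_j)$$
from $(x_j,y_j,\eta_j)$ by adding to each coordinate a noise uniform on $[-J^{-2},J^{-2}]$. All noises are independent of each other and of $X$. The information at scales coarser than $j$ is
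$$\mathcal G_j=\sigma(\zeta_i;\ j+D<i<2J).$$
Let $Q$ be the law of $(\zeta_j)$ under which the past vector $\hat x$ and the future vector $(\hat y,\hat\eta)$ keep their distributions but are independent.

Part (a) of the next lemma says that conditioning on coarse scales leaves fine scales almost stationary. A related principle appears in the work of Mörters and Preiss (1998) on tangent measure distributions.

**Lemma 3.2.** *For large $J$ and $J\le j<2J$, the following hold.*

*(a) If $G\in\mathcal G_j$, $f$ is a measurable function of $X$ with $|f|\le M^2$, and $|s|\le J^32^j$, then $E1_G(f\circ T^s-f)$ is negligible.*

*(b) The strong mixing coefficient between $\hat x$ and $(\hat y,\hat\eta)$ is at most $\alpha$. The law of $(\zeta_j)$ is within $\beta$ of $Q$ in total variation.*

*(c) Under $Q$, the strong mixing coefficient between $\sigma(\zeta_i;i\le j)$ and $\mathcal G_j$ is at most $2\alpha$.*

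**Proof.** Let $u,u'$ be vectors of at most $3J$ functions of $X$. Given $X$, the total variation distance between their noisy versions is at most $\min(1,J^2\sum_m|u_m-u'_m|)$. Hence, if every $E\min(1,|u_m-u'_m|)$ is negligible, so is the distance between the laws of $(X,u+\text{noise})$ and $(X,u'+\text{noise})$.

Let $h\le J^32^{i-D}$. By (2.2),
$$E\min(1,2^{-i/2}|S_h|)\le C(J^32^{-D})^{p/2},$$
which is negligible. Since $\theta$ is Lipschitz, $x_i,y_i,\eta_i$ change negligibly in the above sense under either of two operations: shifting $X$ by at most $h$, or replacing the $X_m$ with $|m|\le h$ by zero.

For (a), write $1_G=\Phi(u+\text{noise})$, where $u$ lists the variables at scales $i>j+D$. By stationarity,
$$E1_Gf=E[\Phi(u\circ T^s+\text{noise})\,f\circ T^s].$$
Replacing $u\circ T^s$ by $u$ costs a negligible amount.

For (b), replace $X_1,\dots,X_g$ by zero in the future vector. It then depends only on $X_m$, $m>g$, and on its own noise. The term $J^{-2}$ in $\alpha$ and $\beta$ absorbs the error.

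For (c), replace the $X_m$ with $|m|\le2N2^j$ by zero in the variables at scales $i>j+D$. On each side of the origin, this separates these variables from those at scales $i\le j$ by at least $g$. Each side has coefficient at most $\alpha$, and (F3) combines the two. □

Define
$$r_j=q\Big(\frac{x_j+y_j}{\sqrt2}\Big)-\frac{(\theta(x_j)+\theta(y_j))^2}2,\qquad d_j=\theta(\hat x_j)\hat\eta_j,$$
$$B_j=\{|\hat x_j|>M/4,\ |\hat y_j|>M/4\}.$$
Under both $P$ and $Q$ we have $|d_j|\le3M^2$.

**Lemma 3.3.** *For $J\le j<2J$,*
$$r_j\ge\tfrac19M^2\,1\{|x_j|\vee|y_j|>2M\}-3M^21_{B_j}. \tag{3.4}$$
*For every $G\in\mathcal G_j$,*
$$E1_G(q(y_{j+1})-q(y_j))=E1_G(r_j+\theta(\hat x_j)\theta(\hat y_j))+O(M^2J^{-2}), \tag{3.5}$$
$$E1_G(q(y_{j+1})-q(y_j))\ge E1_G(r_j+d_j)-CM^2J^{-2}. \tag{3.6}$$
*Moreover, $E_Q|E_Q(d_j\mid\mathcal G_j)|$ is negligible.*

**Proof.** Always $r_j\ge-2M^2$, which proves (3.4) on $B_j$. Off $B_j$ we may suppose $|y_j|\le M/3$. Then
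$$|\theta(x_j)+y_j|\le\min(|x_j+y_j|,4M/3),$$
so $r_j\ge0$. If also $|x_j|>2M$, then $r_j\ge M^2-\frac89M^2$. This proves (3.4).

We have $x_j=y_j\circ T^{-2^j}$ and $(x_j+y_j)/\sqrt2=y_{j+1}\circ T^{-2^j}$. By Lemma 3.2(a), the left side of (3.5) differs negligibly from $E1_G(r_j+\theta(x_j)\theta(y_j))$. Inserting the noise gives (3.5).

Put $\Gamma_s=E1_G\xi_{j,-1}\xi_{j,s-1}$. By Lemma 3.2(a), up to a negligible error,
$$0\le E1_G\Big(\sum_{s=1}^N\xi_{j,s}\Big)^2=N\Gamma_0+N(N-1)\sum_{s=1}^{N-1}c_s\Gamma_s.$$
As $\Gamma_0\le M^2$, it follows that $\sum c_s\Gamma_s\ge-CM^2J^{-2}$. Since
$$E1_G\theta(x_j)\theta(y_j)=E1_G\theta(x_j)\eta_j+\sum c_s\Gamma_s,$$
we obtain (3.6).

Finally, Lemma 3.2(a) and $\sum c_s=1$ show that $E1_G\hat\eta_j=E1_G\eta_j$ is negligible, uniformly in $G\in\mathcal G_j$. Under $Q$, fix $\hat x$ and apply this to the corresponding section of $G$. Thus $E_Q1_Gd_j$ is uniformly negligible, which is the last assertion. □

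**Lemma 3.4.** *If $J^{3/4}\le L\le J$ and $I\subset[J,2J)$ is an interval of at most $L$ integers, then*
$$E_Q\max_{I'\subset I}\Big|\sum_{j\in I'}d_j\Big|^4\le CL^2,$$
*where the maximum is over subintervals.*

**Proof.** For $i>j$, write $x_i=2^{-(i-j-1)/2}x_{j+1}+x'$, where $x'$ depends only on $X_m$, $m\le-2^{j+1}$. Symmetry and (F1) give $|E\theta(x_j)\theta(x')|\le4M^2\alpha$. By (3.2),
$$\|\theta(x_i)-\theta(x')\|_2\le\|\min(2^{-(i-j-1)/2}|x_{j+1}|,2M)\|_2\le C(2^{-(i-j)/2}+MJ^{-1/4}).$$
Under $Q$ the expectation of $d_id_j$ factorizes, and $|E\hat\eta_i\hat\eta_j|\le C$. Hence
$$|E_Qd_id_j|\le C(2^{-|i-j|/2}+MJ^{-1/4}).$$
Since $DMJ^{-1/4}\to0$, a sum of $h\le D$ consecutive $d_j$ has second moment at most $Ch$ under $Q$.

Now take an interval of any length $h$. Split it, starting from its largest index, into blocks of length $D$, the last possibly shorter. Call the block sums $\Delta_1,\Delta_2,\dots$. By Lemma 3.3, the sums of either parity are martingale differences under $Q$, up to terms negligible in $L^1$. These terms are bounded by $3DM^2$, so they are negligible in $L^4$ too.

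For either parity, Burkholder's inequality, Lemma 3.2(c) and (F1) give
$$E_Q\Big(\sum\Delta_m\Big)^4\le CE_Q\Big(\sum\Delta_m^2\Big)^2+C\le Ch^2+CD^4M^8(h+h^2\alpha).$$
Because $D^4M^8\alpha\to0$, the sum over the whole interval has fourth moment at most $C(h^2+D^4M^8h)$.

Let $2^{m-1}<L\le2^m$. Counting from the left end of $I$, each subinterval is a disjoint union of dyadic intervals, at most two of each length. The $L^4$ norm of the maximum is therefore at most
$$C\sum_{s=0}^m\big[2^{m-s}(4^s+D^4M^82^s)\big]^{1/4}\le C\sqrt L+C(\log J)DM^2L^{1/4}\le C\sqrt L.\qquad□$$

## 4. Proofs of Theorems 2.1 and 2.2

Theorem 2.1 rests on the following estimate. We keep the notation of Section 3.

**Proposition 4.1.** *For a symmetrized sequence satisfying (2.1) and (2.2), and all large $J$,*
$$\min_{J\le j\le2J}v_j\ge v_J-C(\varepsilon_J+M^{-1}). \tag{4.1}$$

Let $b\in[J,2J]$ attain the minimum; we may assume $b>J$. We consider in turn the two possible values of $\varepsilon_J$.

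### 4.1. Proof of Proposition 4.1 when $\varepsilon_J=J\alpha$

Put $\Lambda(z)=\sum_{J\le j<2J}P(|y_j|>z)$. By Lemma 3.2(b), symmetry and (3.3),
$$|E\theta(\hat x_j)\theta(\hat y_j)|\le4M^2\alpha,\qquad P(B_j)\le\alpha+CM^{-2}P(|y_j|>M/5).$$
Sum (3.5) with $G=\Omega$ and use (3.4). This gives
$$\Lambda(2M)\le C(\varepsilon_J+M^{-2})+CM^{-2}\Lambda(M/5).$$
The inequality holds for every fixed $c$. Since $\Lambda\le J$ and $M^{-2}=O(J^{-1/10})$, eleven iterations show that
$$\Lambda(M/5)\le C(\varepsilon_J+M^{-2}). \tag{4.2}$$

Choose a constant $A\ge1+\max_jEq(\hat x_j)$. Let $w_j^-$ be the indicator of $\{\sum_{j+D<i<2J}q(\hat x_i)\le AJ\}$, define $w_j^+$ in the same way from $\hat y$, and put $w_j=w_j^-w_j^+$. These indicators are $\mathcal G_j$-measurable and nondecreasing in $j$. Each side has the same law under $P$ and $Q$, so Lemma 3.2(c) and Chebyshev's inequality give
$$P(w_J=0)\le CM^4(D/J+\alpha)\le CM^4D/J.$$

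Consider the Euclidean vectors, indexed by $J\le j<b$,
$$U=\big(w_j^-\theta(\hat x_j),\ w_j^-M1\{|\hat x_j|>M/4\}\big)_j,$$
$$V=\big(w_j^+\theta(\hat y_j),\ -3w_j^+M1\{|\hat y_j|>M/4\}\big)_j.$$
Their squared norms are at most $C(AJ+(D+1)M^2)\le CJ$. The first entry of each pair has mean zero by symmetry. By (F2), (3.3) and (4.2),
$$E\langle U,V\rangle\ge-CJ\alpha-3M^2\sum_jP(|y_j|>M/5)^2\ge-C(\varepsilon_J+M^{-2}).$$

By monotonicity of the weights,
$$\sum_{J\le j<b}w_j(q(y_{j+1})-q(y_j))\le q(y_b)-w_Jq(y_J).$$
Taking expectations and using (3.4) and (3.5), we get
$$v_b-v_J+M^2P(w_J=0)\ge E\langle U,V\rangle-CM^2/J.$$
Since $M^6D/J=O(M^{-1})$, this proves (4.1). □

### 4.2. Proof of Proposition 4.1 when $\varepsilon_J=\sqrt J\beta$

In this case $\beta\le J^{-1/2}$. For an integer interval $I=[a,a')\subset[J,2J)$, write
$$\Sigma_i=\sum_{i\le j<a'}d_j,\qquad B_I=\bigcup_{j\in I}B_j,\qquad m_I=\max_{j\in I}(|x_j|\vee|y_j|).$$
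For $A\ge1$, let $u_j(A)$ be the indicator that, for every $i\in I$ with $i>j+D$, the event $B_i$ fails and $|\Sigma_i|\le A\sqrt J$. It is $\mathcal G_j$-measurable and nondecreasing in $j$. By Lemmas 3.4 and 3.2(b),
$$P\Big(\max_{i\in I}|\Sigma_i|>A\sqrt J\Big)\le CA^{-4}+\beta. \tag{4.3}$$

**Lemma 4.1.** *Let $w_j\le u_j(A)$, $j\in I$, be indicators of events in $\mathcal G_j$, nondecreasing in $j$ as functions of $\zeta$. Let $\nu$ be the least $j\in I$ with $w_j=1$, or $a'$ if there is none. Then*
$$v_{a'}-Eq(y_\nu)\ge\tfrac19M^2P(\nu=a,\ m_I>2M)-C\big(DM^2P(B_I)+A\varepsilon_J+J^{-1/2}\big), \tag{4.4}$$
*with $C$ independent of $A$.*

**Proof.** Summing (3.6) gives
$$v_{a'}-Eq(y_\nu)\ge E\sum_{j\in I}w_jr_j+E\Sigma_\nu-CM^2/J.$$
By the definition of $u_j(A)$, under both $P$ and $Q$,
$$|\Sigma_\nu|\le A\sqrt J+3(D+1)M^2\le2A\sqrt J.$$
By Lemma 3.3, $E_Q\Sigma_\nu=\sum E_Qw_jd_j$ is negligible. Lemma 3.2(b) therefore gives $E\Sigma_\nu\ge-4A\sqrt J\beta$, up to a negligible error.

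If $i$ is the largest index in $I$ for which $B_i$ occurs, then $w_j=0$ for $j<i-D$. Hence $\sum w_j1_{B_j}\le(D+1)1_{B_I}$. Now apply (3.4). □

We first use this lemma to show that large values are unlikely at all $J$ scales simultaneously.

**Lemma 4.2.** *We have $P(B_{[J,2J)})\le CM^{-16/5}$.*

**Proof.** Let $e(R,z)$ be the maximum of $P(m_I>z)$ over intervals $I\subset[J,2J)$ of at most $R$ integers. If $I$ has at most $KR$ integers, split it into at most $K$ such intervals and use the independence under $Q$. This gives
$$P(B_I)\le\beta+K\,e(R,M/5)^2. \tag{4.5}$$

Apply Lemma 4.1 with $w_j=u_j(A)$ and $A=M^{2/5}$. The left side of (4.4) is at most $C$. By (4.3), $P(\nu\ne a)\le P(B_I)+CA^{-4}+\beta$. Therefore
$$e(KR,2M)\le CM^{-8/5}+CD\big(\beta+K\,e(R,M/5)^2\big). \tag{4.6}$$

Take $K=\lfloor J^{1/20}\rfloor$. We claim that, for each fixed $h\ge0$ and each fixed $c>0$,
$$e(K^h,cJ^{1/20})=O(J^{-2/25}).$$
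For $h=0$ this follows from (3.3). The induction step is (4.6), because $M^{-8/5}$ is of order $J^{-2/25}$, while $D\beta$ and $DKJ^{-4/25}$ are of smaller order.

Since $K^{21}\ge J$ for large $J$, we get $e(J,M/5)\le CM^{-8/5}$. Finally use (4.5) with $K=1$ and $R=J$. □

We now prove (4.1). Take $I=[J,b)$. Fix a constant $A\ge1$ such that the right side of (4.3) is at most $1/2$ for large $J$. Choose integers
$$b=t_0>t_1>\dots>t_m=J,\qquad t_{s-1}-t_s\le L:=\lceil J^{3/4}\rceil,\qquad m\le2J^{1/4}.$$
For $0\le s<m$ let
$$G_s=\{|\Sigma_i|\le A\sqrt J\text{ for all }i\in I\text{ with }i>t_s+D\}.$$
These events decrease with $s$, and $G_0=\Omega$. Put $H_j=1_{G_s}$ for $t_{s+1}\le j<t_s$, and let $\nu_0$ be the least $j$ with $H_j=1$. Then $H_j$ is $\mathcal G_j$-measurable, $\nu_0\in\{t_1,\dots,t_m\}$, and
$$\{\nu_0=t_s\}\in\mathcal G_{t_s},\qquad P(\nu_0=J)\ge1/2. \tag{4.7}$$

Apply Lemma 4.1, with $2A$ in place of $A$, to $w_j=H_ju_j(2A)$. With Lemma 4.2, this yields
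$$v_b\ge Eq(y_\nu)-C(\varepsilon_J+M^{-1}). \tag{4.8}$$

We next replace $\nu$ by $\nu_0$. Suppose $\nu\ne\nu_0=t_s$. Then $G_{s-1}$ holds and $u_{t_s}(2A)=0$. So either $B_I$ occurs, or the sum of the $d_j$ over some subinterval of $(t_s+D,t_{s-1}+D]\cap I$ exceeds $A\sqrt J$ in absolute value. By Lemmas 3.4 and 3.2(b),
$$P(\nu\ne\nu_0)\le P(B_I)+\beta+CmL^2/J^2\le C(M^{-16/5}+J^{-1/4}).$$
As $0\le q\le M^2$, the replacement costs $O(M^{-1})$.

For $G\in\mathcal G_j$ we have
$$|E1_Gq(y_j)-P(G)v_j|\le CM^2J^{-1/2}.$$
To see this, replace $y_j$ by $\hat y_j$, pass from $P$ to $Q$ by Lemma 3.2(b), and apply Lemma 3.2(c) and (F1). Summing over the $m$ events in (4.7) gives
$$Eq(y_{\nu_0})\ge Ev_{\nu_0}-CM^2J^{-1/4}.$$

Since $b$ minimizes $v_j$, (4.7) also gives $Ev_{\nu_0}\ge v_b+\frac12(v_J-v_b)$. Substituting in (4.8), we obtain
$$\tfrac12(v_J-v_b)\le C(\varepsilon_J+M^{-1}).\qquad□$$

### 4.3. Proof of Theorem 2.1

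Assume first that the sequence is symmetrized, and put
$$V_j=E\min(2^{-j}S_{2^j}^2,\ j^{1/10}).$$
By (3.2), $V_j$ is bounded. The truncation level increases with $j$, so Proposition 4.1 with $c=1$ gives
$$V_j\ge V_J-C(\varepsilon_J+J^{-1/20}),\qquad J\le j\le2J.$$
By monotonicity of $\gamma_n$,
$$\varepsilon_J\le J^{-1}+C\sum_{2^{J/4}<n\le2^{J/2}}\gamma_n/n.$$
The summation ranges for $J,2J,4J,\dots$ are disjoint. Iterating and using (2.1), we get $\inf_{j\ge J}V_j\ge V_J-o(1)$. Hence $V_j$ converges to a finite limit $V$.

Suppose that $S_n/\sqrt n$ converges to a law $F$ along a subsequence. Passing to a further subsequence, choose $j(n)$ such that $2^{j(n)}j(n)^{1/10}/n\to s_0\in(0,\infty)$. Fix $h\in Z$, and put $j=j(n)+h$ and $K=\lfloor n/2^j\rfloor$. Then $K$ is of order $j^{1/10}$ and $K2^j/n\to1$. By (2.2) and (3.1), the sum of $K$ independent copies of $S_{2^j}/\sqrt n$ also converges to $F$.

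This is a symmetric infinitesimal array. By the classical convergence criterion [Gnedenko and Kolmogorov (1954), Chapter 4], $F$ is infinitely divisible, with some Gaussian variance $\sigma_0^2$ and Lévy measure $\mathsf m$, and
$$K\,E\min(S_{2^j}^2/n,\ s)\to H(s):=\sigma_0^2+\int\min(x^2,s)\,\mathsf m(dx),\qquad s>0.$$
The convergence is locally uniform, since the functions are monotone and $H$ is continuous. At $s=2^jj^{1/10}/n$ the left side equals $(K2^j/n)V_j$. Therefore $H(2^hs_0)=V$ for every $h\in Z$. This forces $\mathsf m=0$ and $\sigma_0^2=V$. By tightness, $S_n/\sqrt n\to_{\mathcal D}N(0,V)$.

For a general sequence, apply this to its symmetrization. By Cramér's decomposition theorem, every limit point of $S_n/\sqrt n$ is $N(a,\tau^2)$ for some $a$, where $\tau^2=V/2$. The set of possible means $a$ is bounded, by tightness. By (3.1) with $K=2$, it contains $\sqrt2a$ whenever it contains $a$. So it equals $\{0\}$. □

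### 4.4. Proof of Theorem 2.2

We may take $\mu=0$. Let $F_n$ be the empirical law of $S_{li}/\sqrt l$, $1\le i\le n$. Under $P^*$, the variable $Z_n^*$ is $k^{-1/2}$ times the centered sum of $k$ independent draws from $F_n$.

For bounded continuous $f$, the variable $\int f\,dF_n$ has mean $Ef(S_l/\sqrt l)+O(l/n)$ and variance $O(l/n+\alpha_l)$, as in the usual subsampling argument of Politis and Romano (1994). By Theorem 2.1,
$$F_n\to N(0,\tau^2)\quad\text{weakly, in probability.} \tag{4.9}$$

(i) By passing to subsequences, we may treat (4.9) as a deterministic convergence. Fix $R>0$. Condition on which of the $k$ draws fall outside $[-R,R]$, and on their values. The remaining draws are i.i.d. and bounded, and their proportion tends in probability to $P(\tau|\mathcal N|\le R)$.

By the Berry–Esseen theorem, the conditional distribution function of $Z_n^*$ is then uniformly close to that of a translate of $N(0,\tau_R^2)$, where $\tau_R^2=E[\tau^2\mathcal N^2;\ \tau|\mathcal N|\le R]$. Among these translates, the centered one gives $[-z,z]$ the largest mass. Thus
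$$\limsup_nP^*(|Z_n^*|\le z)\le P(\tau_R|\mathcal N|\le z).$$
Letting $R\to\infty$ proves (2.3). Consequently $P(c_n^*>z)\to1$ for every $z<\tau z_\omega$, and Theorem 2.1 gives (2.4).

(ii) Split $S_{kl}$ into alternating blocks of lengths $l-g_n$ and $g_n$. By (F1), within each of the two families the blocks can be made independent with an error $o(1)$ in the characteristic function. The sum of $k$ independent short blocks has variance $O(kg_n)=o(kl)$. Hence, writing $Z_l=S_l/\sqrt l$, the sum of $k$ independent copies of $Z_l/\sqrt k$ converges to $N(0,\tau^2)$.

The normal convergence criterion for infinitesimal arrays now gives
$$kP(|Z_l|>\sqrt k)\to0,\qquad\operatorname{var}Z_l'\to\tau^2,\qquad\text{where }Z_l'=Z_l1\{|Z_l|\le\sqrt k\}.$$
By the Cauchy–Schwarz inequality, $\sqrt k\,E|Z_l-Z_l'|\to0$. So $Z_l'\to_{\mathcal D}\tau\mathcal N$ with convergence of second moments, and the variables $(Z_l')^2$ are uniformly integrable.

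Truncate each $S_{li}/\sqrt l$ in the same way, and replace the $l-1$ blocks that wrap around the sample by zero. After recentering, this changes $Z_n^*$ in unconditional $L^1$ norm by at most
$$2\sqrt k\,(E|Z_l-Z_l'|+Cl/n)\to0.$$
The empirical law of the modified blocks still satisfies (4.9). By uniform integrability, its second moment converges in probability to $\tau^2$. Lindeberg's theorem, applied along almost surely convergent subsequences, gives the conclusion.

For the last assertion take $g_n=\lfloor\sqrt n\rfloor$ and use Lemma 3.1. □

## 5. Proof of Theorem 2.3

We combine two earlier devices. One is the placing of a weakly correlated Gaussian sequence at rare random times, as in Bradley (1980, 1987). The other is the filling of a constant spectral density by independent components, in the spirit of Herrndorf (1983). The Gaussian estimates follow the methods of Helson and Sarason (1967) and Ibragimov and Rozanov (1978).

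In this section constants are absolute. We write $a(n)=a_n$ and $b(n)=b_n$. Spectral densities are normalized so that white noise of variance one has density $1$.

**Lemma 5.1.** *Under (2.5) there are $\rho_i\in[0,1]$, $i\geq1$, such that*
$$\sum_i\rho_i=\infty,\qquad\sup_{m\ge i}\rho_m\le a(4^i),\qquad\sum_{m\ge i}\rho_m^2\le Cb(4^i)^2.$$

**Proof.** For $r\ge0$ put $n_r=4^{2^{r+1}}$ and
$$u_r=\min(2^ra(n_r),\ 2^{r/2}b(n_r),\ 1).$$
Grouping the terms of (2.5) between consecutive $n_r$ shows that $\sum u_r=\infty$.

Let $\mathcal R$ be the set of $r$ such that $u_s\le2^{(s-r)/4}u_r$ for all $s\ge r$. For any $r$, a maximizer $s$ of $u_s2^{-s/4}$ over $s\ge r$ belongs to $\mathcal R$ and satisfies $u_r\le2^{-(s-r)/4}u_s$. Hence $\sum_{r\in\mathcal R}u_r=\infty$.

Set $\rho_i=u_r2^{-r}$ if $2^r\le i<2^{r+1}$ with $r\in\mathcal R$, and $\rho_i=0$ otherwise. The first two claims follow at once. For the third, let $r$ be the least element of $\mathcal R$ with $2^{r+1}>i$. Then
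$$\sum_{m\ge i}\rho_m^2\le\sum_{s\ge r}u_s^22^{-s}\le Cu_r^22^{-r}\le Cb(4^i)^2.\qquad□$$

**Lemma 5.2.** *Given $0<\delta\le1/2$ and $i_0\ge1$, there is a centered stationary Gaussian sequence $W$ whose spectral density $f$ is a trigonometric polynomial, such that*
$$0\le f\le1,\qquad EW_0^2\ge1-C\delta,\qquad f(0)\le\delta,$$
$$\alpha_W(2^{i+1})\le C\delta a(4^i),\qquad\beta_W(2^{i+1})\le C\delta b(4^i),\qquad i\ge i_0. \tag{5.1}$$
*For $i=i_0$, the bounds in (5.1) hold already at lag $1$.*

**Proof.** Put
$$A_i(z)=\Big(2^{-i}\sum_{m=1}^{2^i}z^m\Big)^2,\qquad G_i=\prod_{m=i}^{i_1}(1-\delta\rho_mA_m),$$
where $i_1$ is so large that $G_{i_0}(1)^2\le\delta$, and an empty product is $1$. On the closed unit disc, with $d=|1-z|$,
$$|A_i|\le\min(1,4(2^id)^{-2}),\qquad|1-A_i|\le2^{i+1}d,\qquad|A_i'|\le8\min(2^i,2^{-i}d^{-2}).$$
In particular $\sum_i\operatorname{dist}(A_i(z),\{0,1\})\le C$. Taking logarithms of the factors, we obtain
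$$|\arg G_i|\le C\delta a(4^i),\qquad\log|G_i|\le C\delta. \tag{5.2}$$

On the unit circle take $f=|G_{i_0}|^2/\max|G_{i_0}|^2$. Since $G_{i_0}(0)=1$, both the mean and the maximum of $|G_{i_0}|^2$ are at least $1$. With (5.2), this gives the three properties of $f$.

The factors with index less than $i$ have total degree less than $2^{i+1}$. So $W$ is a moving average, of order less than $2^{i+1}$, of a Gaussian sequence with density $|G_i|^2$. For $i=i_0$ the order is zero. It suffices to bound the coefficients of the latter sequence at lag $1$.

For a Gaussian sequence, $\alpha(1)$ is at most the largest correlation between linear combinations of the past and of the future, by the Kolmogorov–Rozanov theorem [see Ibragimov and Rozanov (1978), Chapter IV]. The covariance of two such combinations is the mean over the circle of $P_1P_2|G_i|^2$, for polynomials $P_1,P_2$ with $P_1(0)=0$. The mean of $P_1P_2G_i^2$ is zero, and
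$$\big||G_i|^2-G_i^2\big|\le2|\arg G_i|\,|G_i|^2.$$
The Cauchy–Schwarz inequality and (5.2) give the bound for $\alpha$.

For $\beta$, write $\log G_i=\sum_{m\ge1}\ell_mz^m$. By Szegő's strong limit theorem [Grenander and Szegő (1958)], the Toeplitz determinants $D_n$ of $|G_i|^2$ satisfy $\log D_n\to\sum m\ell_m^2$. The mutual information between past and future is therefore
$$\lim_n\frac12\log\frac{D_n^2}{D_{2n}}=\frac12\sum_mm\ell_m^2=\frac1{2\pi}\iint_{|z|<1}|G_i'/G_i|^2.$$
Since $\sum_m|A_m'|\le C/d$, the Cauchy–Schwarz inequality gives
$$|G_i'/G_i|^2\le C\delta^2\sum_{m\ge i}\rho_m^2|A_m'|/d.$$
In polar coordinates about $1$, each $|A_m'|/d$ has area integral at most $C$. So the mutual information is at most $C\delta^2b(4^i)^2$, and Pinsker's inequality finishes the proof. □

Given $W$ and $\kappa\in(0,1)$, take independent Bernoulli$(\kappa)$ trials indexed by $Z$ and independent of $W$. Denote the success times by $\dots<t_0\le0<t_1<\cdots$. Define the stationary sequence
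$$Y_{t_m}=\kappa^{-1/2}W_m,\qquad Y_t=0\ \text{ at all other times.}$$
For a real polynomial $\psi(z)=\sum_{m=0}^d\psi_mz^m$, $d\ge1$, put $U_t=\sum_m\psi_mY_{t-m}$.

**Lemma 5.3.** *Let $\kappa\le\delta/(4d^2)$, and take $W$ from Lemma 5.2 with $2^{i_0}\ge64/\kappa$.*

*(a) $Y$ has a continuous spectral density $h$ with $0\le h\le1$, $h(0)\le\delta$ and mean at least $1-C\delta$.*

*(b) $U$ is strongly mixing, with $\alpha_U(n)\le C\delta a_n$ and $\beta_U(n)\le C\delta b_n$ for all $n$.*

*(c) $n^{-1/2}\sum_{t=1}^nU_t\to_{\mathcal D}N(0,\psi(1)^2h(0))$.*

**Proof.** Let $r$ be the covariance function of $W$, and let $L_n$ be binomial with parameters $n-1$ and $\kappa$. Then
$$EY_0^2=r(0),\qquad EY_0Y_n=\kappa\,Er(1+L_n)\quad(n\ge1).$$
As $r$ has finite support, these covariances are summable. As $\kappa\sum_{n\geq1}P(L_n=m)=1$ for each $m\ge0$, we have $h(0)=f(0)$. The map $f\mapsto h$ is linear, preserves nonnegativity and fixes the constant $1$. This proves (a).

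Condition on the trials. The conditional laws of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge n}$ depend only on the trials in their own time ranges, which are independent. The two sequences use values of $W$ at distance at least $1+L_n$. Hence
$$\alpha_Y(n)\le E\alpha_W(1+L_n),\qquad\beta_Y(n)\le E\beta_W(1+L_n). \tag{5.3}$$
These tend to zero, since $W$ is finitely dependent. We prove the bound in (b) for $\alpha$; the proof for $\beta$ is identical.

Suppose $n\le2d$. Outside an event of probability at most $d\kappa$, the sequence $(U_t)_{t\ge1}$ coincides with a function of $(Y_t)_{t\ge1}$. Therefore
$$\alpha_U(n)\le\alpha_W(1)+2d\kappa\le C\delta a(4^{i_0})+\delta/n\le C\delta a_n.$$
If $2d<n\le4^{i_0}$, then $\alpha_U(n)\le\alpha_W(1)\le C\delta a_n$.

Finally let $4^{i-1}<n\le4^i$ with $i>i_0$. Then $2^{i+1}<4\sqrt n$, while $EL_{n-d}\ge n\kappa/4\ge16\sqrt n$. Chernoff's bound gives $P(L_{n-d}<2^{i+1})\le C/n$. By (5.1) and (5.3),
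$$\alpha_U(n)\le\alpha_Y(n-d)\le C\delta a(4^i)+C\delta/n\le C\delta a_n.$$

For (c), the partial sums of $U$ differ from $\psi(1)$ times those of $Y$ by a tight sequence. Given the trials, $n^{-1/2}\sum_{t=1}^nY_t$ is centered Gaussian, and its variance tends to $f(0)$ almost surely. □

### 5.1. Construction and conclusion

Fix a small $\delta>0$, and put $\delta_m=\delta2^{-m}$ and $R_0=1$. Suppose that independent sequences $U^{(1)},\dots,U^{(m-1)}$ have been constructed, and that their sum has spectral density $1-R_{m-1}$, where $R_{m-1}$ is continuous, even and strictly positive.

By the Weierstrass and Fejér–Riesz theorems there is a real polynomial $\psi^{(m)}$, of degree at most some $d_m\ge1$, such that
$$R_{m-1}(t)-\delta_m\le|\psi^{(m)}(e^{it})|^2<R_{m-1}(t),\qquad\psi^{(m)}(1)\ge0.$$
By Lemma 5.3(c), the normalized partial sums of $U^{(1)}+\dots+U^{(m-1)}$ converge to $N(0,1-R_{m-1}(0))$. Choose $\kappa_m\le\delta_m/(4d_m^2)$ so small that their laws are within $1/m$ of this limit in Lévy distance for all $n\ge\kappa_m^{-1/2}$.

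Construct $U^{(m)}$ by Lemma 5.3 from $\delta_m$, $\kappa_m$ and $\psi^{(m)}$, independently of the earlier components. Let $f_m$ and $h_m$ be the densities of the corresponding $W$ and $Y$. Then
$$R_m=R_{m-1}-|\psi^{(m)}|^2h_m$$
is continuous and even, and $0<R_m\le\delta_m+1-h_m$. So the induction continues, and the mean of $R_m$ tends to zero.

The series $X_t=\sum_mU_t^{(m)}$ converges in $L^2$ and almost surely. Its sum is centered and strictly stationary with spectral density $1$, so $\operatorname{var}S_n=n$. By (F3) and Lemma 5.3(b), it is strongly mixing, and $\alpha_n\le a_n$, $\beta_n\le b_n$ if $\delta$ is small enough. Moreover, $R_m(0)$ decreases to a number $c^2\ge1-\delta$ with $c>0$, and $\psi^{(m)}(1)\to c$.

*Proof of (i).* Take $n=\lfloor\lambda/\kappa_m\rfloor$ and let $m\to\infty$. Outside an event of probability at most $2d_m\kappa_m\to0$, the contribution of $U^{(m)}$ to $S_n/\sqrt n$ is
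$$\psi^{(m)}(1)(n\kappa_m)^{-1/2}(W_1+\dots+W_L),$$
where $L$ is binomial$(n,\kappa_m)$ and independent of $W$. Since $f_m\to1$ in $L^1$, the finite-dimensional laws of $W$ tend to those of independent standard normal variables. This contribution therefore converges to $c\Pi_\lambda$.

The earlier components contribute an independent term converging to $\sqrt{1-c^2}\,\mathcal N$. The two limits have total variance $1$. By Fatou's lemma and $\operatorname{var}S_n=n$, the variance contributed by all later components tends to zero. This proves (i).

*Proof of (ii).* For fixed $l$, the ergodic theorem shows that the empirical law of $S_{li}/\sqrt l$ converges almost surely, together with its second moment, to the law of $S_l/\sqrt l$. The wrapped blocks do not matter, since $X_n^2/n\to0$ almost surely. By Lindeberg's theorem, the conditional law of $Z_n^*$ converges almost surely to $N(0,1)$. A diagonal argument gives admissible block lengths for which this convergence holds in probability. At level $0.95$, then, $c_n^*\to z_{0.95}<1.96$ in probability.

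Take $\lambda=1/4$. Given a nonzero value of its Poisson count, $\Pi_{1/4}$ is normal with variance at least $4$. Hence
$$P(|\Pi_{1/4}|>1.96)\ge(1-e^{-1/4})\,P(|\mathcal N|>0.98)>0.072.$$
For small $\delta$, the constant $c$ is so close to $1$ that
$$P(|\sqrt{1-c^2}\,\mathcal N+c\Pi_{1/4}|>1.96)>0.07.$$
Along the subsequence in (i), the coverage is therefore eventually at most $0.93$. □
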